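# A Short LP-Free Proof for Distributed $k$-Center Clustering with Outliers and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) proves that fair $k$-center with $z$ outliers has a two-round MapReduce $(11+\varepsilon)$-approximation in general metrics, by rounding a linear program. We give a shorter, elementary proof. The coordinator computes a greedy net of the summary and matches the net points to groups. This succeeds whenever the net points that are optimal outliers represent at most $z$ summary points. Letting the points take turns as representatives produces such a net, by a sum-of-squares estimate. The proof uses no linear program, polytope integrality, matroid theory, or charging scheme. Within the same communication bounds, it also lowers the ratio from $11+\varepsilon$ to $7+\varepsilon$, and from $6+\varepsilon$ to $4+\varepsilon$ without fairness.

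## 1 Introduction

The $k$-center problem summarizes a dataset by $k$ of its points so that every point has a nearby representative. Two refinements are widely studied. One allows $z$ outliers to be discarded (Charikar et al., 2001), and the other limits the number of centers drawn from each of $g$ groups (Kleindessner et al., 2019). We consider both together, with the data spread over $m$ machines.

The main theorem of Anonymous (2027, Theorem 12) is a two-round $(11+\varepsilon)$-approximation in which each worker sends at most $k(z+g+1)+z$ points per guess of the radius. Its central difficulty is that the coordinator does not know which points are outliers. That proof solves a coverage LP, filters the summary in the order of the LP values, and converts the LP solution into a fractional $b$-matching. It then invokes the integrality of the $b$-matching polytope.

Our proof does not estimate which points are outliers. In a greedy net built in random order, every point represents exactly one point in expectation. The outliers, whichever they are, therefore represent at most $z$ points in expectation, and we can afford to discard those points. One counter per point makes this argument deterministic.

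We obtain the following results.

- For $k$-center with outliers, we prove a 4-approximation with at most $k(z+1)+z$ points per worker when the optimal radius is given (Theorem 4). This implies Theorem 4 of Anonymous (2027).
- For the fair problem, we prove a $(7+\varepsilon)$-approximation with at most $k(z+g)+z$ points per worker and guess (Theorem 7). This implies Theorem 12 of Anonymous (2027), including its communication and memory bounds.

Both algorithms are deterministic, run in polynomial time, and respect the center and outlier budgets exactly. The only outside result we use is that a maximum-weight matching in a bipartite graph can be computed in polynomial time (Kuhn, 1955).

### 1.1 Related Works

**Distributed and streaming summaries.** Malkomes et al. (2015) give a two-round 13-approximation for $k$-center with outliers. Ceccarello et al. (2019; 2023) reach $3+\varepsilon$, also under matroid constraints, with summaries exponential in the doubling dimension. Keeping $z+1$ witnesses goes back to McCutchen & Khuller (2008), and Kale (2019) combines it with matroid constraints. Our local stage merges the two insertion rules of Anonymous (2027) into one. The transfer of coverage from the summary to the input (Lemma 3) is also theirs.

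**LP-based algorithms.** Greedy nets for center problems are due to Hochbaum & Shmoys (1986). Ordering the net by LP values gives a 2-approximation for $k$-center with outliers (Chakrabarty et al., 2016) and a 3-approximation for robust matroid center (Harris et al., 2019). Anonymous (2027) follows this route. The work closest to ours is Chakrabarty & Negahbani (2019). They also alternate between an ordered net and a weighted selection problem, and they obtain the next order from the ellipsoid method on a coverage polytope. The first inequality in (2) below is, up to sign, the one behind their separating hyperplane. Our counter update is a perceptron step on that inequality, and its analysis is that of Novikoff (1962). Our contribution is the observation that this balancing suffices, with net orders that do not depend on the center constraints.

**Combinatorial algorithms.** Matching net points to groups is standard when there are no outliers (Chen et al., 2016; Jones et al., 2020). With outliers, Chen et al. (2016) obtain a 7-approximation by a charging argument, and Anegg et al. (2023) obtain a 5-approximation by exchanges in a Rado matroid. Applied to the summary as black boxes, these give ratios 23 and 17, which do not prove the theorem. The random procedure in our remark is the pivot algorithm of Ailon et al. (2008). Bhaskara et al. (2019) use related sampling to obtain bicriteria guarantees for clustering with outliers.

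## 2 Preliminary

Let $(P,d)$ be a metric space on $n$ points, partitioned into groups $G_1,\dots,G_g$, and let $\chi(p)$ be the group index of $p$. Write $B(p,r)=\{q\in P:d(p,q)\le r\}$ and $d(p,C)=\min_{c\in C}d(p,c)$, with $d(p,\varnothing)=\infty$. For a vector $w$ and a set $X$, write $w(X)=\sum_{v\in X}w_v$.

**Fair $k$-center with outliers.** We are given an integer $0\le z<n$ and nonnegative integer quotas $k_1,\dots,k_g$ with sum $k$. A pair $(C,O)$ of subsets of $P$ is feasible if $|O|\le z$ and $|C\cap G_\ell|\le k_\ell$ for all $\ell$. Its cost is $\max_{p\in P\setminus O}d(p,C)$. For the analysis, fix an optimal pair $(C^*,O^*)$, of finite cost $r^*$. The case $g=1$ is $k$-center with outliers.

**Distributed model.** We use the model of Anonymous (2027). Worker $i$ holds a part $P_i$ of a partition of $P$ into $m$ parts of size $O(n/m)$. In the first round, each worker sends one message to a coordinator. In the second, the coordinator computes the solution. A point record has constant size and suffices to identify the point, read its group, and evaluate distances.

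## 3 $k$-Center with Outliers in MapReduce

### 3.1 The Two-Stage Algorithm

Fix a guess $R\ge0$ of the radius, and let $L=k(z+g)+z$. We state the algorithm and its three lemmas for general $g$, because only the selection step will change in Section 4.

1. **Parallel stage.** A worker omits a point only if it has already kept $z+1$ nearby points, one of them from the same group.
2. **Coordinator stage.** The coordinator repeatedly builds a greedy net of the summary. We call the net points *pivots*. Points that have represented the fewest points so far get priority as pivots.

> **Algorithm 1: LocalSummary** (worker $i$)
>
> 1. Set $S_i\leftarrow\varnothing$.
> 2. For each $p\in P_i$ in turn, add $p$ to $S_i$ unless $S_i\cap B(p,2R)$ has at least $z+1$ points and meets $G_{\chi(p)}$.
> 3. If $|S_i|\le L$, send $S_i$. Otherwise report failure.

> **Algorithm 2: BalancedMerge** (coordinator, if no worker fails)
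>
> Set $S\leftarrow\bigcup_iS_i$, $N\leftarrow|S|$, and $x_s\leftarrow0$ for all $s\in S$. Repeat the following at most $zN^2+1$ times.
>
> 1. **Net.** Mark all of $S$ unassigned. While unassigned points remain, take one with smallest counter $x_v$ as a pivot $v$, and assign $\pi(s)\leftarrow v$ for every unassigned $s\in S\cap B(v,2R)$. Let $\Gamma$ be the set of pivots, and let $w_v=|\pi^{-1}(v)|$ for all $v\in S$.
> 2. **Select.** Choose a set $A\subseteq\Gamma$ by the selection rule.
> 3. **Test.** Let $O=\{s\in S:\pi(s)\notin A\}$. If $|O|\le z$, return $(A,O)$.
> 4. **Update.** Set $x_v\leftarrow x_v+w_v-1$ for all $v\in S$.
>
> If no iteration returns, report failure.

For $g=1$, the selection rule takes the $k$ pivots of largest weight $w_v$, or all pivots if there are fewer.

By construction, distinct pivots are more than $2R$ apart, $w$ vanishes outside $\Gamma$, $w(S)=N$, and

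$$
d(s,\pi(s))\le 2R,\qquad x_{\pi(s)}\le x_s\qquad\text{for all }s\in S. \tag{1}
$$

### 3.2 Theoretical Analysis

We first record the properties of the summary. We then show that the coordinator finds a good net and that its output covers the input.

**Lemma 1.** *(a) For every $p\in P$, the set $S\cap B(p,2R)$ meets $G_{\chi(p)}$. If $p\notin S$, this set has at least $z+1$ points.*

*(b) If $R\ge r^*$, then $|S_i|\le k(z+g)+|P_i\cap O^*|$. Hence no worker fails, and $N\le mk(z+g)+z$.*

*Proof.* Part (a) is the insertion rule. For (b), split $P\setminus O^*$ into at most $k$ optimal clusters, each of diameter at most $2R$. Once a worker has kept $z+1$ points of a cluster, it keeps another only if that point's group is new among the points it has kept from the cluster. This happens at most $g-1$ times, so each cluster contributes at most $z+g$ points to $S_i$. ∎

The next lemma replaces the linear program.

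**Lemma 2.** *If $w(A)\ge w(\Gamma\setminus O^*)$ in every iteration, then Algorithm 2 does not fail.*

*Proof.* Let $Z=S\cap O^*$, and suppose that the first $T$ iterations do not return. In each of them,

$$
z+1\le|O|=N-w(A)\le w(Z),
$$

so the update raises $x(Z)$ by $w(Z)-|Z|\ge1$. On the other hand, (1) and $w(S)=N$ give

$$
\langle x,w-\mathbf 1\rangle=\sum_{s\in S}\big(x_{\pi(s)}-x_s\big)\le0,
\qquad
\|w-\mathbf 1\|_2^2=\sum_{v\in S}w_v^2-N\le N^2, \tag{2}
$$

so the update raises $\|x\|_2^2$ by at most $N^2$. After the $T$ updates, Cauchy–Schwarz yields

$$
T^2\le x(Z)^2\le z\,\|x\|_2^2\le zTN^2 .
$$

Thus $T\le zN^2$. ∎

**Lemma 3.** *For any $R$, if Algorithm 2 returns $(A,O)$, then $d(p,A)\le4R$ for every $p\in P\setminus O$.*

*Proof.* Some $s\in S\setminus O$ lies within $2R$ of $p$. If $p\in S$, take $s=p$. Otherwise Lemma 1(a) gives $z+1$ candidates, of which at most $z$ lie in $O$. Then $\pi(s)\in A$, and $d(p,\pi(s))\le4R$ by (1). ∎

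**Theorem 4.** *For $g=1$ and $R=r^*$, the algorithm returns a feasible pair $(A,O)$ of cost at most $4r^*$. Each worker sends at most $k(z+1)+z$ points, and at most $mk(z+1)+z$ points are sent in total.*

*Proof.* Each optimal cluster contains at most one pivot, so $|\Gamma\setminus O^*|\le k$. The $k$ heaviest pivots therefore weigh at least $w(\Gamma\setminus O^*)$. Apply Lemmas 1–3. ∎

**Remark (a randomized variant, not needed below).** Drop the counters and draw each pivot uniformly from the unassigned points. While two points $s$ and $v$ are both unassigned, they are equally likely to be drawn next. Hence $\Pr[\pi(s)=v]=\Pr[\pi(v)=s]$, and

$$
\mathbb E[w_v]=\sum_{s\in S}\Pr[\pi(s)=v]=\sum_{s\in S}\Pr[\pi(v)=s]=1 .
$$

By Markov's inequality, $w(S\cap O^*)\le z$ with probability at least $1/(z+1)$. Under the hypothesis of Lemma 2, at most $z+1$ iterations are therefore needed in expectation.

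## 4 Extension to Fair Centers

### 4.1 Center Selection by Matching

**Definition 5 (Fair selection rule).** Form a bipartite graph with the pivots on one side and $k_\ell$ *slots* for each group $\ell$ on the other. Join a pivot $v$ to every slot of group $\ell$, with weight $w_v$, if $d(v,S\cap G_\ell)\le3R$. Compute a maximum-weight matching, and let $A$ be the set of matched pivots. For each $v\in A$ matched to a slot of group $\ell$, put a point of $S\cap G_\ell$ nearest to $v$ into $C$.

Each slot contributes at most one center, so

$$
|C\cap G_\ell|\le k_\ell\quad\text{for all }\ell,\qquad d(v,C)\le3R\quad\text{for all }v\in A. \tag{3}
$$

Two pivots may choose the same center, which does not affect (3).

**Lemma 6.** *If $R\ge r^*$, the fair selection rule satisfies $w(A)\ge w(\Gamma\setminus O^*)$.*

*Proof.* Since $C^*$ obeys the quotas, we can give each optimal center its own slot in its group. Every pivot $v\notin O^*$ has an optimal center $c_v$ within distance $R$. These centers are distinct, because pivots are more than $2R$ apart. By Lemma 1(a), $S$ contains a point of the group of $c_v$ within $2R$ of $c_v$, and hence within $3R$ of $v$. So $v$ is adjacent to the slot of $c_v$. These edges form a matching of weight $w(\Gamma\setminus O^*)$. ∎

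### 4.2 Correctness and Resource Bounds

**Theorem 7.** *Given $\varepsilon\in(0,1]$ and bounds $0<R_{\min}\le r^*\le R_{\max}$, a deterministic polynomial-time two-round algorithm computes a $(7+\varepsilon)$-approximation for fair $k$-center with outliers. For $g=1$ the ratio is $4+\varepsilon$. The algorithm communicates $O(HmL)$ point records and uses $O(\max\{n/m,\ HmL+W_{\rm opt}\})$ memory per machine, where*

$$
L=k(z+g)+z,\qquad H=O\big(1+\varepsilon^{-1}\log(R_{\max}/R_{\min})\big),
$$

*and $W_{\rm opt}$ is the workspace for one matching computation. If $r^*$ is given, the ratio is 7 and at most $mk(z+g)+z$ points are sent.*

*Proof.* Run Algorithms 1 and 2 with the fair selection rule, and output $(C,O)$. For any $R$, Lemma 3 and (3) show that an output is feasible and has cost at most $4R+3R=7R$. For $g=1$ each matched pivot is its own center, so the cost is at most $4R$. If $R\ge r^*$, no worker fails by Lemma 1(b), and the coordinator does not fail by Lemmas 6 and 2. Taking $R=r^*$ proves the last sentence of the theorem.

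When $r^*$ is unknown, use the guesses $R_{\min}(1+\varepsilon/7)^j$ for $j=0,1,\dots$, up to the first that is at least $R_{\max}$. Their number $H$ satisfies the stated bound. Each worker sends its summaries or failure flags for all guesses in one message of size $O(HL)$. The coordinator tries the guesses in increasing order and returns the first output it obtains. The smallest guess that is at least $r^*$ succeeds, and it is at most $(1+\varepsilon/7)r^*$. The cost is therefore at most $(7+\varepsilon)r^*$, or $(4+\varepsilon)r^*$ when $g=1$.

A worker stores its input, one current summary, and its message. The coordinator stores the $m$ messages, the arrays $x,w,\pi$ of length $N\le mL$, and one matching instance. It computes at most $zN^2+1$ nets and matchings per guess, all without further communication. ∎

## 5 Conclusion

The main theorem of Anonymous (2027) follows from a greedy summary, a net whose pivots take turns, and a matching read directly off the optimal solution. Removing the LP also explains the better ratio. The LP rounding needs the candidate balls of radius $3R$ to be disjoint, so it separates pivots by $6R$. Lemma 6 needs only distinct optimal centers, for which $2R$ suffices, and this turns 11 into 7. Our deterministic iteration bound is polynomial, but we do not claim that the algorithm is faster than solving one LP.
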